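\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\nsw}{\mathrm{NSW}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\wh}{\widehat}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of No-Regret Learning\\ for Multi-Agent Nash Social Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Nash social welfare (NSW) maximization in stochastic bandits with
$N\ge2$ agents and $K$ arms. The main theorem of \citet{zhang2024} states that a
UCB algorithm has regret $\otil(K^{\frac2N}T^{\frac{N-1}{N}}+K)$ after $T$
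rounds. Because NSW is not Lipschitz, their proof treats small and large
utilities separately and then optimizes the threshold between them. We give a
one-page proof that needs no such threshold. After taking square roots, the
confidence width is the same for all agents, and the regret of a round is
bounded by expanding a single product. The argument applies to the unmodified
algorithm and gives the stronger bound $\otil(K^{\frac1N}T^{\frac{N-1}{N}}+K)$.
We also strengthen the accompanying lower bound by a short coupling argument.
Together, the two bounds determine the minimax regret in $K$, $N$, and $T$ up to
logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns a multi-armed bandit problem in which every pull gives a
utility to each of $N$ agents. The learner repeatedly chooses a distribution over
$K$ arms, and is judged by the geometric mean of the agents' expected utilities,
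their Nash social welfare (NSW). This objective is small whenever one agent is
neglected. That makes it a natural measure of fairness, but also makes it very
sensitive to errors in estimating small utilities.

\citet[Theorem~3.1]{zhang2024} prove that an Upper Confidence Bound (UCB)
algorithm with Bernstein-type widths has regret
$\otil(K^{\frac2N}T^{\frac{N-1}{N}}+K)$ over $T$ rounds.\footnote{A tilde
suppresses factors polylogarithmic in $K$, $N$, and $T$. We assume $N\ge2$, as
their theorem implicitly does: for $N=1$ its bound would contradict the classical
$\Omega(\sqrt{KT})$ lower bound.}
Their analysis divides the rounds according to whether some agent's expected
utility is below a threshold $\sigma$. It bounds the welfare itself in one group
of rounds and its slope in the other, and then balances the resulting terms in
$\sigma$. It also applies Freedman's inequality twice, once to the utilities and
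once to the numbers of pulls. They show that the exponent of $T$ is optimal, and
ask about the dependence on $K$ and $N$.

We show that the proof becomes much shorter, and the bound tight, when one works
with square roots of utilities. Our contributions are as follows.
\begin{itemize}
\item (Section~\ref{sec:upper}) We prove that the same algorithm, with the same
parameters, has regret $\otil(K^{\frac1N}T^{\frac{N-1}{N}}+K)$. The proof uses
one Chernoff bound, the triangle inequality, the expansion of a product, and
Jensen's inequality. It has no threshold, no estimate of the slope of NSW, no
martingale inequality, and no parameter to optimize.

\item (Section~\ref{sec:lower}) We reprove their lower bound without information
theory, and remove its factor $N^{-3}$ up to a logarithm. Hence the minimax
regret is $\widetilde\Theta(K^{\frac1N}T^{\frac{N-1}{N}})$ for all $N\ge2$ and
$T\ge K\ge2$.
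\end{itemize}
Both proofs are self-contained. The results of \citet{zhang2024} on adversarial
utilities are separate from these two theorems, and we do not revisit them.

\subsection{Related Work}

The closest work is \citet{zhang2024}. The problem, the algorithm, the insight
that Bernstein-type widths matter, and the hard instance that we adapt are all
theirs. We know of no other proof of their theorem and no earlier improvement of
its dependence on $K$.

The multi-agent model was introduced by \citet{hossain2021}, with the product of
the utilities as the objective. \citet{jones2023} give an efficient algorithm for
that objective by maximizing the welfare of an upper confidence matrix. Two of
our steps have counterparts in these papers. Both use the Lipschitz continuity of
the product \citep[Lemma~3]{hossain2021}, and we apply a crude form of it to
square roots. Also, \citet[Lemma~4.4]{jones2023} bound the sum in our
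Eq.~\eqref{eq:count} with high probability, whereas we need only its expectation.
More recently, Nash welfare has been studied with dueling feedback
\citep{ahmed2026} and with multiple objectives \citep{wang2026}. Another line of
work takes the geometric mean over rounds instead of agents
\citep{barman2023,sarkar2026,ghosh2026}, which is a different problem.

Taking square roots to stabilize variance is classical, and the tail bound we use
goes back to \citet{okamoto1959} for binomial variables. Distances between square
roots are Hellinger distances, and our use of the triangle inequality is a form
of their convexity. In bandits, such distances have been used to define
confidence sets \citep{yang2024} and to obtain first-order regret bounds
\citep{foster2021}. Optimism and the summation of confidence widths are standard
\citep{auer2002,lattimore2020}. Our contribution is to observe that this change
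of scale removes the difficulty caused by the non-Lipschitzness of NSW.

\section{Preliminaries}\label{sec:pre}

\paragraph{General Notation.}
We write $[m]=\{1,\dots,m\}$, and $\Delta_K$ for the set of probability vectors
on $[K]$. The $n$-th column of a matrix $u$ is $u_{:,n}$. Logarithms are natural,
and $L=\log(NKT^2)$.

\paragraph{Nash Social Welfare.}
For $\mu\in[0,\infty)^N$, let $\nsw(\mu)=\prod_{n=1}^N\mu_n^{1/N}$. This function
is nondecreasing in each coordinate. We allow coordinates above $1$ because the
algorithm does not truncate its confidence bounds.

\paragraph{Problem Setup.}
The utility matrices $u_1,\dots,u_T\in[0,1]^{K\times N}$ are i.i.d.\ with unknown
mean $u$. The entries of one matrix may be dependent. In round $t$, the learner
chooses $p_t\in\Delta_K$, pulls an arm $i_t\sim p_t$, and sees only row $i_t$ of
$u_t$. With $p^\star\in\argmax_{p\in\Delta_K}\nsw(u^\top p)$, the regret is
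\[
\Reg=\E\Big[\sum_{t=1}^T r_t\Big],
\qquad
r_t=\nsw(u^\top p^\star)-\nsw(u^\top p_t)\in[0,1].
\]
Since $u_t$ is independent of $i_t$ and the past, we may equivalently draw $T$
i.i.d.\ utility rows for each arm in advance and reveal one at each pull of that
arm \citep[Section~4.6]{lattimore2020}. We let $N_{t,i}$ be the number of pulls
of arm $i$ before round $t$, and $\bar u_{t,i,n}$ the average utility of agent
$n$ over those pulls.

\section{Stochastic Environments with Bandit Feedback}\label{sec:sto}

We first prove the regret guarantee and then show that it cannot be improved by
more than logarithmic factors.

\subsection{Upper Bound: a Square-Root Analysis of UCB}\label{sec:upper}

Algorithm~\ref{alg:ucb} is the algorithm of \citet{zhang2024}. After a warm-up
that pulls every arm at least once, it plays the best distribution for an
optimistic estimate $\wh u_t$ of $u$.

\begin{algorithm}[ht]
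\caption{UCB for NSW maximization \citep{zhang2024}}\label{alg:ucb}
Input: warm-up length $N_0\ge1$.

In rounds $t\le KN_0$, let $p_t$ be the point mass on arm $\lceil t/N_0\rceil$.

In rounds $t>KN_0$, compute for all $i\in[K]$ and $n\in[N]$
\begin{equation}\label{eq:index}
\wh u_{t,i,n}=\bar u_{t,i,n}+4w_{t,i}\sqrt{\bar u_{t,i,n}}+8w_{t,i}^2,
\qquad\text{where } w_{t,i}=\sqrt{L/N_{t,i}},
\end{equation}
and play $p_t\in\argmax_{p\in\Delta_K}\nsw(\wh u_t^\top p)$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $N\ge2$ and $N_0\ge1$, Algorithm~\ref{alg:ucb} satisfies
\[
\Reg\le16\big(KL\log(eT)\big)^{\frac1N}\,T^{\frac{N-1}{N}}+KN_0+2 .
\]
\end{theorem}

For the original choice $N_0=1+18\log KT$, this is
$\otil(K^{\frac1N}T^{\frac{N-1}{N}}+K)$, which implies Theorem~3.1 of
\citet{zhang2024}. The only concentration result we need is that the average
$\bar X$ of $m$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ satisfies
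\begin{equation}\label{eq:chernoff}
\Pr\big[\,|\sqrt{\bar X}-\sqrt\mu|>s\,\big]\le2e^{-ms^2}\qquad(s>0).
\end{equation}
This is a form of the Chernoff bound, and Lemma~\ref{lem:chernoff} proves it in a
few lines.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: confidence intervals.}
Apply Eq.~\eqref{eq:chernoff} with $s=\sqrt{L/m}$ to each arm, each agent, and
each sample size $m\in[T]$. Except with probability at most $2NKTe^{-L}=2/T$, we
have $|\sqrt{\bar u_{t,i,n}}-\sqrt{u_{i,n}}|\le w_{t,i}$ for all $i$, $n$, and
$t>KN_0$. Call this the good event. Comparing coefficients in
Eq.~\eqref{eq:index} shows that
\[
\big(\sqrt{\bar u_{t,i,n}}+w_{t,i}\big)^2\le\wh u_{t,i,n}
\le\big(\sqrt{\bar u_{t,i,n}}+3w_{t,i}\big)^2 .
\]
Therefore, on the good event,
\begin{equation}\label{eq:conf}
u_{i,n}\le\wh u_{t,i,n}\le\big(\sqrt{u_{i,n}}+4w_{t,i}\big)^2 .
\end{equation}

\emph{Step 2: one round.}
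For $t>KN_0$, define $\delta_t=4\big(\sum_ip_{t,i}w_{t,i}^2\big)^{1/2}$. We claim
that $r_t\le4\delta_t^{2/N}$ on the good event. Since $r_t\le1$, we may assume
$\delta_t\le1$. Let $x_n=\inner{p_t,u_{:,n}}^{1/2}\in[0,1]$. By
Eq.~\eqref{eq:conf} and the triangle inequality for
$\|v\|=(\sum_ip_{t,i}v_i^2)^{1/2}$,
\begin{equation}\label{eq:triangle}
\inner{p_t,\wh u_{t,:,n}}^{1/2}\le x_n+\delta_t
\qquad\text{for every }n\in[N].
\end{equation}
Each of the $2^N-1$ terms other than $\prod_nx_n$ in the expansion of
$\prod_n(x_n+\delta_t)$ is at most $\delta_t$. Hence
\begin{align*}
\nsw(u^\top p^\star)
&\le\nsw(\wh u_t^\top p^\star)\le\nsw(\wh u_t^\top p_t)
&&\text{($u\le\wh u_t$ and the choice of $p_t$)}\\
&\le\Big(\prod_n(x_n+\delta_t)\Big)^{2/N}
&&\text{(Eq.~\eqref{eq:triangle})}\\
&\le\Big(\prod_nx_n+2^N\delta_t\Big)^{2/N}
&&\text{(expanding the product)}\\
&\le\nsw(u^\top p_t)+4\delta_t^{2/N}
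&&\text{($z\mapsto z^{2/N}$ is subadditive for $N\ge2$),}
\end{align*}
which proves the claim.

\emph{Step 3: summing over rounds.}
All expectations in this step are unconditional. The past determines $p_t$ and
$N_{t,i}$, and then $i_t\sim p_t$, so
\begin{equation}\label{eq:count}
\E\sum_{t>KN_0}\delta_t^2
=16L\;\E\sum_{t>KN_0}\sum_{i=1}^K\frac{p_{t,i}}{N_{t,i}}
=16L\;\E\sum_{t>KN_0}\frac1{N_{t,i_t}}
\le16KL\log(eT).
\end{equation}
The inequality holds because the pulls of any one arm contribute at most
$1+\frac12+\dots+\frac1T$ to the last sum. The warm-up adds at most $KN_0$ to the
regret, and the failure of the good event adds at most $T\cdot\frac2T$. By Step~2
and Jensen's inequality for $z\mapsto z^{1/N}$,
\[
\Reg\le KN_0+2+4\,\E\sum_{t>KN_0}\delta_t^{2/N}
\le KN_0+2+4\,T^{\frac{N-1}{N}}\Big(\E\sum_{t>KN_0}\delta_t^2\Big)^{\frac1N}.
\]
Substituting Eq.~\eqref{eq:count} and using $16^{1/N}\le4$ completes the proof.
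\end{proof}

Let us explain why no threshold is needed. On the original scale, the confidence
width shrinks with an agent's utility while the slope of NSW grows, and the
threshold of \citet{zhang2024} serves to balance these two effects. On the
square-root scale, all agents share one error bound $\delta_t$, whatever their
utilities. NSW is then a polynomial raised to the power $2/N$. Even the wasteful
bound $2^N\delta_t$ on the change of that polynomial suffices, because the power
turns $2^N$ into $4$.

The better dependence on $K$ comes from Eq.~\eqref{eq:triangle}. It involves
$(\sum_ip_{t,i}/N_{t,i})^{1/2}$, where the original analysis has the larger
quantity $\sum_i(p_{t,i}/N_{t,i})^{1/2}$. Finally, Step~3 never compares
$N_{t,i}$ with $\sum_{\tau<t}p_{\tau,i}$. This removes the second concentration
argument, and with it the need for more than one warm-up pull per arm.

\subsection{Lower Bound}\label{sec:lower}

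The next theorem is not needed for Theorem~\ref{thm:upper}, but shows that the
short analysis loses only logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $T\ge K\ge2$. Every algorithm has, in some stochastic
environment,
\[
\Reg\ge\frac1{256}\,
\min\Big\{1,\ \frac{\log K}{\min\{N,\log(8T/K)\}}\Big\}\,
K^{\frac1N}T^{\frac{N-1}{N}} .
\]
\end{theorem}

When $N\ge\log K$, the outer minimum is at least
$\frac{\log K}{N}\ge\frac{(\log K)^3}{N^3}$, so we recover Theorem~3.2 of
\citet{zhang2024}. For every $N$, it is at least $\frac{\log2}{\log(8T/K)}$.
Since $K\le K^{\frac1N}T^{\frac{N-1}{N}}$ for $K\le T$, Theorems~\ref{thm:upper}
and~\ref{thm:lower} show that the minimax regret is
$\widetilde\Theta(K^{\frac1N}T^{\frac{N-1}{N}})$.

The proof is in Appendix~\ref{app:lower}. In the instance of \citet{zhang2024},
one agent benefits from a single hidden arm, and only with probability about
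$K/T$ per pull. We make about $N/\log(8T/K)$ copies of that agent. With constant
probability the learner never sees these agents receive anything, and so behaves
exactly as if there were no hidden arm.

\section{Conclusion}

Measuring estimation error between square roots gives a short proof of the regret
bound of \citet{zhang2024}, and answers their question about $K$ and $N$ up to
logarithmic factors. The exact logarithmic factors remain to be determined. They
matter most when $N$ exceeds $\log T$, where our upper bound is linear in $T$ and
our lower bound can be as small as order $T/\log T$. It would also be interesting
to know for which other welfare functions the same change of scale gives the
minimax rate.

\appendix

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon=\frac K{8T}$, $\ell=\log(1/\varepsilon)>1$,
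$M=\lceil N/\ell\rceil\in[N]$, and $a=M/N$. Then
\begin{equation}\label{eq:a}
\frac1{\min\{N,\ell\}}\le a\le\frac1\ell+\frac1N .
\end{equation}
Let $B_1,\dots,B_T$ be independent Bernoulli variables with mean $\varepsilon$.
For $j\in\{0\}\cup[K]$, define environment $j$ by
\[
u_{t,i,n}=
\begin{cases}
B_t\cdot\mathbf 1\{i=j\}&\text{if }n\le M,\\
1&\text{if }n>M.
\end{cases}
\]
In environment $j\ge1$, the welfare of a distribution $p$ is
$(\varepsilon p_j)^a$.

Let $(p_t^0,i_t^0)_{t\in[T]}$ be a run of the algorithm in environment $0$. This
run is independent of $B_1,\dots,B_T$. Fix an arm $j$ with
$\E\sum_tp^0_{t,j}\le T/K$, and let $(p_t,i_t)_{t\in[T]}$ be the run in
environment $j$ that uses the same randomness for the learner, including for
sampling arms. The two runs are identical unless $i^0_t=j$ and $B_t=1$ for some
$t$. By a union bound, this has probability at most $\varepsilon T/K=\frac18$.

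Let $\tau$ be an independent uniform element of $[T]$. Since
$\E\,p^0_{\tau,j}\le1/K$, Markov's inequality gives
$\Pr[p^0_{\tau,j}>K^{-1/2}]\le K^{-1/2}\le\frac34$. Thus $p_{\tau,j}\le K^{-1/2}$
with probability at least $1-\frac34-\frac18=\frac18$, and in environment $j$,
\[
\Reg=T\varepsilon^a\,\E\big[1-p_{\tau,j}^{\,a}\big]
\ge\frac T8\,\varepsilon^a\big(1-K^{-a/2}\big).
\]
By Eq.~\eqref{eq:a}, $N\ge2$, and the inequality
$1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$,
\[
\varepsilon^a\ge\frac{\varepsilon^{1/N}}e
\ge\frac{(K/T)^{1/N}}{e\sqrt8}\ge\frac{(K/T)^{1/N}}8,
\qquad
1-K^{-a/2}\ge\frac14\min\Big\{1,\frac{\log K}{\min\{N,\ell\}}\Big\}.
\]
Multiplying these bounds proves the theorem.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

For completeness, we prove Eq.~\eqref{eq:chernoff}, whose binomial case is due to
\citet{okamoto1959}.

\begin{lemma}\label{lem:chernoff}
Let $\bar X$ be the average of $m$ i.i.d.\ variables in $[0,1]$ with mean $\mu$.
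For every $s>0$, we have $\Pr[\,|\sqrt{\bar X}-\sqrt\mu|>s\,]\le2e^{-ms^2}$.
\end{lemma}

\begin{proof}
If $\mu=0$, then $\bar X=0$ almost surely, so assume $\mu>0$. Take $y>0$ and
$\lambda=\log(y/\mu)$. By convexity, each variable $X$ satisfies
$\E e^{\lambda X}\le1+\mu(e^\lambda-1)\le e^{y-\mu}$. Also,
$-\lambda y=2y\log\sqrt{\mu/y}\le2\sqrt{\mu y}-2y$, because $\log z\le z-1$.
Markov's inequality now gives
\[
\Pr[\lambda\bar X\ge\lambda y]\le e^{m(y-\mu-\lambda y)}
\le e^{-m(\sqrt y-\sqrt\mu)^2}.
\]
For the upper tail, take $y=(\sqrt\mu+s)^2$, so that $\lambda>0$. The lower tail
is empty unless $s<\sqrt\mu$, and then we take $y=(\sqrt\mu-s)^2$, so that
$\lambda<0$.
\end{proof}

\end{document}
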